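# A Near-Optimal Algorithm and Matching Lower Bounds for Compositional Entropic Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

**Compositional entropic risk minimization** (CERM) seeks a minimizer of an average of $n$ LogSumExp losses, each taken over $K$ scores. Stochastic methods for it either normalize at a cost proportional to $K$ or carry constants that can be exponential in the range of the scores. We determine how much of this cost is necessary. For convex Lipschitz scores, we characterize the dimension-free randomized oracle complexity up to logarithmic factors. The characterization is joint in $n$, $K$, the range, the Lipschitz constant and the accuracy, and covers every smoothness constant at or above the curvature of LogSumExp itself. The upper bound rests on a new algorithm, **SNAP**, which samples from an outdated softmax and corrects the error with an estimator whose variance is controlled even for nonsmooth scores. The exponential constant turns out to be unavoidable for budgets below one pass over the data, while a number of passes linear in the range removes it. We also settle the complexity of minimizing an average of maxima of convex functions.

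## 1 Introduction

We study the problem

$$
\min_{w\in\mathcal W}F(w):=\frac1n\sum_{i=1}^n f_i(w),\qquad f_i(w):=\log\mathbb E_{k\sim\mathbb P_i}\,e^{s_{ik}(w)},\tag{1}
$$

where $\mathbb P_i$ is a known distribution on $K$ classes and $s_{ik}$ is the convex score of class $k$ for anchor $i$. This is the CERM problem of Wei et al. (2026) with finite supports.

Two examples show its scope. In extreme classification, anchors are training points and scores are differences of logits. In partial AUC maximization, anchors are positive examples, classes are negative examples, and scores are pairwise losses divided by a temperature. In both, a **pass**, meaning one evaluation of all $N:=nK$ scores, is expensive.

Wei et al. obtain an $\epsilon$-solution from $O(n/\epsilon^2)$ samples, and they raise the question of whether the hidden constants can be exponentially large. We answer a more complete question: how many score evaluations does the best algorithm need?

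Let the scores be $G$-Lipschitz and $L$-smooth, with values in an interval of length $\Delta$, on a domain of diameter $R$. We allow $L\in[G^2,\infty]$ and $\Delta\in[1,\infty]$. Define

$$
\chi=\frac{G^2R^2}{\epsilon^2},\qquad K_\Delta=\min\{K,e^{\Delta}\},\qquad U=\min\Big\{\chi,\sqrt{\frac{NLR^2}{\epsilon}}\Big\},
$$

$$
P=1+\min\Big\{\Delta,\ (GR)^{2/3},\ \frac{GR}{\sqrt{n\epsilon}}\Big\}.
$$

We prove that, up to logarithmic factors, the answer is

$$
\boxed{\ \mathsf Q^\star=\min\{\,K_\Delta\,\chi,\ \ NP+U\,\}.\ }\tag{2}
$$

Here $U$ is a cost that an ordinary average of $N$ convex functions already incurs, and $P$ counts the passes needed to follow the softmax weights. We make four contributions.

- We design SNAP (Stale Normalization with Acceleration and Projection). Its two versions use $\tilde O(N+NGR/\sqrt{n\epsilon}+U)$ and $\tilde O(N\Delta+U)$ queries. Neither needs smooth scores, and neither bound has an exponential constant.
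- We prove that every randomized algorithm needs $\Omega(\mathsf Q^\star/\log 2N)$ queries.
- We locate the exponential constant. Even affine scores require $\Omega(\min\{K_\Delta\chi,N\})$ queries, but $\tilde O(\Delta)$ passes eliminate the factor $K_\Delta$.
- We show that minimizing $\frac1n\sum_i\max_k s_{ik}$, the form of multiclass and structured hinge losses, takes $\tilde\Theta\big(\chi+K\min\{n\chi^{1/3},\sqrt{n\chi},\chi\}\big)$ queries.

## 2 Related Works

**Sampling-based methods.** Mini-batch approximation (Hu et al., 2020), moving averages (Wang & Yang, 2022) and the dual mirror updates of SCENT (Wei et al., 2026) draw classes from $\mathbb P_i$. Multilevel Monte Carlo reduces the mini-batch bias (Levy et al., 2020; Hu et al., 2021), and Tyurin et al. (2026) report further upper bounds for CERM under moment conditions. These methods also handle infinite supports, and their constants depend on the distribution of $e^{s_{ik}}$. Our lower bounds apply to all of them.

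**Variance reduction.** Each $f_i$ can be treated as one summand that costs $K$ queries, and the sum minimized by SVRG (Johnson & Zhang, 2013) or Katyusha (Allen-Zhu, 2018). This requires smooth scores. The loop structure of SNAP is that of MiG (Zhou et al., 2018). The goal of separating cheap and expensive oracles comes from gradient sliding (Lan, 2016). What we add is the gradient estimator and its analysis.

**Ball acceleration.** For the maximum of $K$ functions, which corresponds to $n=1$ and $\Delta=\infty$, Carmon et al. (2021) and Asi et al. (2021) found the optimal rates. Asi et al. introduced rejection sampling from a stored softmax inside a small ball. We use it on a contracted copy of the whole domain, in the spirit of contracting-point methods (Doikov & Nesterov, 2023). Our $(GR)^{2/3}$ upper bound is a transfer of their technique, through a result of Carmon & Hausler (2022).

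**Lower bounds.** Wei et al. prove a lower bound for estimating one normalizer at a fixed $w$. Woodworth & Srebro (2016) treat finite sums, which is the case $K=1$. Our instances use the smoothed maxima of Guzmán & Nemirovski (2015) and the idea of Carmon et al. (2021) of placing the links of a chain in random functions. We run many chains at once and keep the range of the scores bounded.

**Table 1.** Queries needed for (1), without logarithmic factors.

| Method | Queries |
|---|---|
| SCENT | $n\epsilon^{-2}$, with constants depending on moments of $e^{s}$ |
| SGD with exact softmax samples | $K_\Delta\chi$ |
| Katyusha on $f_1,\dots,f_n$ | $N+K\sqrt{nLR^2/\epsilon}$ |
| Ball acceleration (earlier for $n=1$) | $N+N(GR)^{2/3}+U$ |
| **SNAP, exact correction** | $N+NGR/\sqrt{n\epsilon}+U$ |
| **SNAP, sampled correction** | $N\Delta+U$ |
| **Lower bound** | $\min\{K_\Delta\chi,\ NP+U\}$ |

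## 3 A Stale-Softmax Algorithm and its Convergence Analysis

A query $(i,k,w)$ with $w\in\mathcal W$ returns $s_{ik}(w)$ and a fixed subgradient $\nabla s_{ik}(w)$. The algorithm knows $\mathcal W$, the distributions $\mathbb P_i$ and the parameters below. We may take each $\mathbb P_i$ to have positive entries. All norms are Euclidean unless marked otherwise.

**Assumption 3.1.** The set $\mathcal W\subset\mathbb R^d$ is compact and convex with diameter at most $R$, and $0<\epsilon\le\min\{1,GR\}/50$. Moreover:

1. Each $s_{ik}$ is convex on $\mathbb R^d$, and $\|\nabla s_{ik}\|\le G$ on $\mathcal W$.
2. On $\mathcal W$, all scores lie in a known interval of length $\Delta\in[1,\infty]$.
3. Each $\nabla s_{ik}$ is $L$-Lipschitz on $\mathbb R^d$, where $L\in[G^2,\infty]$.

An infinite value of $\Delta$ or $L$ removes the corresponding condition. We write $w_*$ for a minimizer and $F_*=F(w_*)$. The notation $\tilde O$ hides powers of $\log(N(2+GR)/\epsilon)$. Put

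$$
p_{ik}(w)=\mathbb P_i(k)\,e^{s_{ik}(w)-f_i(w)},\qquad \nabla f_i(w)=\sum_kp_{ik}(w)\nabla s_{ik}(w).
$$

Suppose that we have made a pass at a snapshot $x$ and want a gradient at $y=(1-\theta)x+\theta v$, where $v\in\mathcal W$. Sampling from the stored softmax $p_i(x)$ is cheap, but it misses the residual

$$
\mathbf r_i=\sum_k\big(p_{ik}(y)-p_{ik}(x)\big)\nabla s_{ik}(y).
$$

We therefore draw $i$ uniformly, draw $k\sim p_i(x)$, and use

$$
\hat g=\nabla F(x)+\nabla s_{ik}(y)-\nabla s_{ik}(x)+\hat{\mathbf r},\tag{3}
$$

where $\hat{\mathbf r}$ is one of two corrections.

**Exact correction.** Let $\theta\le1/2$. With probability $1/K$, query all scores of anchor $i$ at $y$ and set $\hat{\mathbf r}=K\mathbf r_i$. Otherwise set $\hat{\mathbf r}=0$. The expected cost is $O(1)$.

**Sampled correction.** Let $\omega\ge1$ bound $\max_{\mathcal W}s_{ik}-\min_{\mathcal W}s_{ik}$ for every score, and let $\theta\le1/(2\omega)$. By convexity, $\xi_k:=s_{ik}(y)-s_{ik}(x)\le\theta\omega\le1$ for every class $k$. Make up to $B$ independent trials, stopping at the first acceptance. Each trial draws $k'\sim p_i(x)$ and accepts it with probability $e^{\xi_{k'}-1}$. Set

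$$
\hat{\mathbf r}=\begin{cases}\tanh\!\big(\tfrac{\xi_{k'}-\xi_k}{2}\big)\big(\nabla s_{ik'}(y)-\nabla s_{ik}(y)\big)&\text{if }k'\text{ is accepted},\\[2pt]-\nabla s_{ik}(y)&\text{if all trials fail.}\end{cases}\tag{4}
$$

The cost is $O(B)$. The $\tanh$ factor comes from averaging over an exchange of $k$ and $k'$ under Barker's (1965) acceptance rule. Failure is likely only when $f_i(y)$ is far below $f_i(x)$, and that decrease will compensate for the lost gradient.

> **Algorithm 1: One stage of SNAP**
>
> **Input:** $x_0\in\mathcal W$ and parameters $\theta,\eta,S,M$. Set $v=x_0$.
>
> For $t=0,\dots,S-1$:
> 1. Make a pass at $x=x_t$. Store the score values and $\nabla F(x)$.
> 2. For $j=1,\dots,M$: form $\hat g$ by (3) at $y=(1-\theta)x+\theta v$, update $v\leftarrow\Pi_{\mathcal W}[v-\eta\hat g]$, and then set $y_j=(1-\theta)x+\theta v$.
> 3. Set $x_{t+1}=\frac1M\sum_jy_j$.
>
> **Output:** $\bar x=\frac1S\sum_{t=1}^Sx_t$.

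### 3.1 Convergence Analysis

Let $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Each step of Algorithm 1 gains a multiple of $D_F(x,y)$. The plan is to show that this gain covers the error caused by the outdated softmax. All proofs are in Appendix A.

The starting point is that $D_{f_i}$ controls the change in the softmax, whether or not the scores are smooth.

**Lemma 3.2.** For $x,y\in\mathcal W$,

$$
D_{f_i}(x,y)=\mathrm{KL}\big(p_i(y)\,\|\,p_i(x)\big)+\sum_kp_{ik}(y)D_{s_{ik}}(x,y).
$$

Moreover, $0\le D_F(x,y)\le\min\{2G\|x-y\|,\ L\|x-y\|^2\}$.

Next, two samples suffice to estimate the residual with a second moment of the same order.

**Lemma 3.3.** If $k\sim p_i(x)$ and $k'\sim p_i(y)$ are independent, then the first expression in (4) has mean $\mathbf r_i$ and second moment at most $8G^2D_{f_i}(x,y)$.

To treat both corrections together, set $(C,\beta)=(K,0)$ for the exact correction and $(C,\beta)=(1,3e^{-B/21})$ for the sampled one. The next lemma is the central estimate.

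**Lemma 3.4.** For all $x,v\in\mathcal W$ there is a number $\mathcal D\ge0$ such that

$$
F(y)-(1-\theta)F(x)-\theta F_*\le\theta\langle\mathbb E\hat g,v-w_*\rangle-\tfrac12\mathcal D+\beta,\tag{5}
$$

$$
\mathbb E\|\hat g-\nabla F(y)\|^2\le\min\{8G^2,\,16L\mathcal D\}+17CG^2\mathcal D.\tag{6}
$$

The two terms of the minimum give two tunings, the second available only when $L<\infty$:

$$
(\Lambda,\sigma^2)=(17CG^2,\ 12G^2)\qquad\text{or}\qquad(\Lambda,\sigma^2)=(16L+17CG^2,\ 0).\tag{7}
$$

**Lemma 3.5.** Suppose $\theta\eta\Lambda\le1/2$. Let $v^+=\Pi_{\mathcal W}[v-\eta\hat g]$ and $y^+=(1-\theta)x+\theta v^+$. Then

$$
\mathbb EF(y^+)-F_*\le(1-\theta)(F(x)-F_*)+\frac{\theta}{2\eta}\big(\|v-w_*\|^2-\mathbb E\|v^+-w_*\|^2\big)+\theta\eta\sigma^2+\beta.
$$

**Lemma 3.6.** Suppose $\mathbb EF(x_0)-F_*\le\delta$ and $\mathbb E\|x_0-w_*\|^2\le\rho^2$. Let $U(\rho,\delta)=\min\{G^2\rho^2/\delta^2,\sqrt{NL\rho^2/\delta}\}$. With suitable parameters, one stage achieves $\mathbb EF(\bar x)-F_*\le\delta/2$. Its expected number of queries is as follows.

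- With the exact correction, it is $O\big(N+NG\rho/\sqrt{n\delta}+U(\rho,\delta)\big)$.
- With the sampled correction and $\delta\le\omega$, it is $O\big(B\,(N\omega+U(\rho,\delta))\big)$, where $B=O\big(\log\frac{2(\omega+G^2\rho^2/\delta^2)}{\delta}\big)$.

Let $\mathsf Q$ be the least budget for which some randomized algorithm, on every instance satisfying Assumption 3.1 in every dimension, makes at most $\mathsf Q$ queries and returns an $\epsilon$-optimal point with probability at least $1/3$.

**Theorem 3.7.** The complexity $\mathsf Q$ is bounded by each of:

1. $O\big(N\log(GR/\epsilon)+NGR/\sqrt{n\epsilon}+U\big)$;
2. $\tilde O(N\Delta+U)$;
3. $\tilde O\big(N+N(GR)^{2/3}+U\big)$;
4. $O(K_\Delta\chi)$.

**Remark:** Parts 1 and 2 are attained by repeating Algorithm 1. Part 3 runs SNAP inside ball acceleration, and part 4 is plain SGD. For an example, take $n=K=GR$ and constant $\epsilon$. If $\Delta=\log n$, SNAP uses $\tilde O(n^2)$ queries. The bounds for SGD, ball acceleration and Katyusha (with $L=G^2$) are $n^3$, $n^{8/3}$ and $n^{5/2}$. If $\Delta=L=\infty$, SNAP uses $O(n^{5/2})$ queries and Katyusha does not apply.

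## 4 Optimality of the Convergence Bound

Theorem 3.7 is a minimum of four quite different bounds, so one might expect a better method between them. We show that none exists, up to logarithmic factors. The proofs are in Appendix B.

### 4.1 Lower Bounds for Randomized Algorithms

**Theorem 4.1.** Let $\ell=\log_2(100N)$. The following hold with absolute constants, already for uniform $\mathbb P_i$ and differentiable scores.

1. $\mathsf Q=\Omega(\min\{K_\Delta\chi,N\})$, even for affine scores.
2. $\mathsf Q=\Omega(U)$.
3. If $P\ge1+32\ell$, then $\mathsf Q=\Omega(NP/\ell)$.

The proof of part 3 explains the three terms in $P$. It uses $m$ chains of $T$ links, with each link hidden in a random score. A link stays invisible until its predecessor has been found, so finishing a chain takes about $T$ passes. Ignoring logarithms, the construction needs range $T\lesssim\Delta$, diameter $T\sqrt{mT}/G\lesssim R$, and objective gap $mT/n\gtrsim\epsilon$. With $m\ge1$, the largest admissible $T$ has order $P$.

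Our main result follows.

**Theorem 4.2.** There is an absolute constant $c>0$ such that, for all $n,K\ge1$ and all parameters allowed by Assumption 3.1,

$$
\frac{c\,\mathsf Q^\star}{\log 2N}\ \le\ \mathsf Q\ \le\ \tilde O(\mathsf Q^\star),\qquad \mathsf Q^\star=\min\{K_\Delta\chi,\ NP+U\}.
$$

**Remark:** When $N\ge K_\Delta\chi$, Theorems 3.7(4) and 4.1(1) give $\mathsf Q=\Theta(K_\Delta\chi)$ with no logarithmic gap. Thus on very large data sets the factor $\min\{K,e^\Delta\}$ is necessary and a factor of $n$ is not.

### 4.2 Averages of Maxima

**Corollary 4.3.** For convex $G$-Lipschitz scores and $\epsilon\le GR/50$, the complexity of minimizing $F_{\max}=\frac1n\sum_i\max_ks_{ik}$ is

$$
\chi+K\min\{\,n\chi^{1/3},\ \sqrt{n\chi},\ \chi\,\},
$$

up to powers of $\log(N\chi)$.

**Remark:** For $G=R=1$, the coefficient of $K$ is $n\epsilon^{-2/3}$ when $n\le\epsilon^{-2/3}$. It is $\sqrt n/\epsilon$ when $\epsilon^{-2/3}\le n\le\epsilon^{-2}$, and $\epsilon^{-2}$ for larger $n$. The case $n=1$ is due to Carmon et al. (2021) and Asi et al. (2021).

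## 5 Conclusion and Discussion

We have determined the oracle complexity of convex CERM under Assumption 3.1 up to logarithmic factors, and identified the regimes in which exponential constants and repeated normalization are necessary.

The result has several limits.

- For $0<L<G^2$, our upper bounds apply with $L=G^2$, but we do not claim that they are always tight. For affine scores the complexity is $\Theta(\min\{K_\Delta\chi,N\})$, since one pass reveals the instance.
- We bound every score gradient, whereas Wei et al. bound only its second moment under $\mathbb P_i$. SNAP also chooses which classes to query and stores $N$ numbers.
- The lower bounds use polytopes of polynomially large dimension, so faster methods may exist in low dimension.
- We have not treated nonconvex scores or tested SNAP empirically.

## A Proofs of Results in Section 3.1

For a fixed anchor $i$, abbreviate $p=p_i(y)$, $\tilde p=p_i(x)$ and $D_i=D_{f_i}(x,y)$. We use the standard inequalities

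$$
\|p-\tilde p\|_1^2\le2\,\mathrm{KL}(p\|\tilde p),\qquad H^2:=\sum_k\big(\sqrt{p_k}-\sqrt{\tilde p_k}\big)^2\le\mathrm{KL}(p\|\tilde p).
$$

### A.1 Properties of the Estimator

**Proof of Lemma 3.2.** We have $\log(p_k/\tilde p_k)=s_{ik}(y)-s_{ik}(x)+f_i(x)-f_i(y)$. Add $D_{s_{ik}}(x,y)$ to both sides and average over $k\sim p$. This gives the identity, and hence $D_i\ge0$.

The bound $2G\|x-y\|$ follows from Lipschitz continuity. For the other bound, $|\xi_k|\le G\|x-y\|$, so Hoeffding's lemma gives

$$
\mathrm{KL}(p\|\tilde p)=\log\mathbb E_pe^{-\xi}+\mathbb E_p\xi\le\tfrac12G^2\|x-y\|^2.
$$

Finally, $D_{s_{ik}}(x,y)\le\frac L2\|x-y\|^2$ and $G^2\le L$. ∎

**Proof of Lemma 3.3.** Define the following functions of the pair $(k,k')$:

$$
\mu=\tilde p_kp_{k'},\qquad \mu'=\tilde p_{k'}p_k,\qquad \mathbf a=\nabla s_{ik'}(y)-\nabla s_{ik}(y).
$$

Since $\mu/\mu'=e^{\xi_{k'}-\xi_k}$, the $\tanh$ factor equals $\tau=(\mu-\mu')/(\mu+\mu')$. Exchanging $k$ and $k'$ exchanges $\mu$ and $\mu'$ and changes the signs of both $\tau$ and $\mathbf a$. Therefore

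$$
\sum\mu\,\tau\mathbf a=\tfrac12\sum(\mu+\mu')\,\tau\mathbf a=\tfrac12\sum(\mu-\mu')\,\mathbf a=\sum\mu\,\mathbf a=\mathbf r_i.
$$

Let $A=\sum_k\sqrt{p_k\tilde p_k}=1-H^2/2$. The same symmetry gives

$$
\sum\mu\tau^2=\tfrac12\sum\frac{(\mu-\mu')^2}{\mu+\mu'}\le\sum\big(\sqrt\mu-\sqrt{\mu'}\big)^2=2(1-A^2)\le2H^2\le2D_i.
$$

The claim follows from $\|\mathbf a\|\le2G$. ∎

**Proof of Lemma 3.4.** Let $\phi_i$ be the probability that all trials fail for anchor $i$. For the exact correction, put $\phi_i=0$. Define

$$
\mathcal D_i=(1-\phi_i)D_i+\phi_i,\qquad \mathcal D=\frac1n\sum_i\mathcal D_i.
$$

*The mean.* A trial succeeds with probability $Z_i=e^{f_i(y)-f_i(x)-1}\le1$, so $\phi_i=(1-Z_i)^B$. An accepted index has law $p$ and is independent of $k$. By Lemma 3.3, or directly for the exact correction,

$$
\mathbb E[\hat g\mid i]=\nabla F(x)-\nabla f_i(x)+(1-\phi_i)\nabla f_i(y).
$$

Hence $\mathbb E\hat g=\frac1n\sum_i(1-\phi_i)\nabla f_i(y)$.

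*Proof of (5).* Let $\Gamma_i=f_i(y)-(1-\theta)f_i(x)-\theta f_i(w_*)$. We have

$$
f_i(y)-f_i(x)=\langle\nabla f_i(y),y-x\rangle-D_i,\qquad f_i(y)-f_i(w_*)\le\langle\nabla f_i(y),y-w_*\rangle.
$$

Combining these with weights $1-\theta\ge1/2$ and $\theta$ yields

$$
\Gamma_i\le\theta\langle\nabla f_i(y),v-w_*\rangle-\tfrac12D_i.\tag{8}
$$

For the sampled correction we also have

$$
\Gamma_i=\log Z_i+1+\theta\big(f_i(x)-f_i(w_*)\big)\le\log Z_i+2.
$$

If $Z_i\le e^{-3}$, then $\Gamma_i+1\le0$. Otherwise $\phi_i\le e^{-B/21}$ and $\Gamma_i+1\le3$. In both cases $\phi_i\Gamma_i\le\beta-\phi_i$, and this also holds for the exact correction. Add it to $(1-\phi_i)$ times (8) and average over $i$ to obtain (5).

*Proof of (6).* Let $X_k=\|\nabla s_{ik}(y)-\nabla s_{ik}(x)\|^2\le4G^2$ and $V_i=\sum_k\tilde p_kX_k\le4G^2$. If $L<\infty$, convexity and smoothness give $X_k\le2LD_{s_{ik}}(x,y)$. Using $\tilde p_k\le2p_k+2(\sqrt{\tilde p_k}-\sqrt{p_k})^2$ and Lemma 3.2,

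$$
V_i\le4L\sum_kp_kD_{s_{ik}}(x,y)+8G^2H^2\le8LD_i.
$$

Since also $V_i\le4G^2\le8L$, we get $V_i\le8L\mathcal D_i$. Thus $V:=\frac1n\sum_iV_i\le\min\{4G^2,8L\mathcal D\}$.

For the exact correction, $\mathbb E[\|\hat{\mathbf r}\|^2\mid i]=K\|\mathbf r_i\|^2\le2KG^2D_i$. For the sampled correction, Lemma 3.3 bounds this moment by $8G^2(1-\phi_i)D_i+G^2\phi_i$. So $\mathbb E\|\hat{\mathbf r}\|^2\le8CG^2\mathcal D$ in both cases.

The variance of $\hat g$ is at most $\mathbb E\|\hat g-\nabla F(x)\|^2\le2V+16CG^2\mathcal D$. Its squared bias is at most $G^2(\frac1n\sum_i\phi_i)^2\le G^2\mathcal D$. Adding the two gives (6). ∎

### A.2 Analysis of One Stage

**Proof of Lemma 3.5.** Let $u=v^+-v$. The projection inequality and Young's inequality give

$$
\begin{aligned}
\langle\hat g,v-w_*\rangle+\langle\nabla F(y),u\rangle
&=\langle\hat g,v^+-w_*\rangle+\langle\nabla F(y)-\hat g,u\rangle\\
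&\le\frac{\|v-w_*\|^2-\|v^+-w_*\|^2}{2\eta}-\frac{\|u\|^2}{4\eta}+\eta\|\hat g-\nabla F(y)\|^2.
\end{aligned}
$$

Combine this with (5) and $F(y^+)=F(y)+\theta\langle\nabla F(y),u\rangle+D_F(y^+,y)$. It remains to show that

$$
\Big(\theta\eta\,\mathbb E\|\hat g-\nabla F(y)\|^2-\tfrac12\mathcal D\Big)+\mathbb E\Big(D_F(y^+,y)-\frac{\theta\|u\|^2}{4\eta}\Big)\le\theta\eta\sigma^2.
$$

Under the first tuning in (7), the first bracket is at most $8\theta\eta G^2$ by (6). The second is at most $4\theta\eta G^2$, because $D_F(y^+,y)\le2G\theta\|u\|$.

Under the second tuning, the first bracket is nonpositive by (6). So is the second, because $D_F(y^+,y)\le L\theta^2\|u\|^2$ and $\theta\eta L\le1/32$. ∎

**Proof of Lemma 3.6.** Use the first tuning if the first term attains the minimum in $U(\rho,\delta)$, and the second tuning otherwise. For the exact correction, read $\omega=B=1$ below. Set

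$$
\theta=\min\Big\{\frac1{2\omega},\sqrt{\frac{N\delta}{\Lambda\rho^2}}\Big\},\quad
\eta=\min\Big\{\frac1{2\theta\Lambda},\frac{\delta}{8\sigma^2}\Big\},\quad
S=\Big\lceil\frac8\theta\Big\rceil,\quad
M=\Big\lceil\frac{4\rho^2}{\eta S\delta}\Big\rceil.
$$

For the sampled correction, take $B=\lceil21\log(24/(\theta\delta))\rceil$, so that $\beta\le\theta\delta/8$.

Let $\mathcal G_t=\mathbb EF(x_t)-F_*$, and let $d_t$ be the value of $\mathbb E\|v-w_*\|^2$ at the start of outer iteration $t$. Averaging Lemma 3.5 over the inner loop and using convexity,

$$
\mathcal G_{t+1}\le(1-\theta)\mathcal G_t+\frac{\theta(d_t-d_{t+1})}{2\eta M}+\theta\eta\sigma^2+\beta.
$$

Sum over $t$, divide by $\theta S$, and use convexity again:

$$
\mathbb EF(\bar x)-F_*\le\frac{\delta}{\theta S}+\frac{\rho^2}{2\eta MS}+\eta\sigma^2+\frac\beta\theta\le\frac\delta2.
$$

The passes cost $NS=O(N\omega+\sqrt{N\Lambda\rho^2/\delta})$. The number of inner steps is

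$$
MS\le S+8\sqrt{N\Lambda\rho^2/\delta}+32\sigma^2\rho^2/\delta^2.
$$

For the exact correction, substitute (7) with $C=K$ and note that $\sqrt{NK}=N/\sqrt n$.

For the sampled correction, we have $\sqrt{N\Lambda\rho^2/\delta}=O(N\omega+U(\rho,\delta))$. Under the second tuning this follows from $G^2\le L$. Under the first it follows from $\sqrt{NG^2\rho^2/\delta}\le N\delta+G^2\rho^2/\delta^2$ and $\delta\le\omega$. The same estimate gives $1/\theta=O(\omega+G^2\rho^2/\delta^2)$, which bounds $B$. ∎

### A.3 Proof of Theorem 3.7

By Markov's inequality, it suffices to bound the expected number of queries of a method that succeeds with probability $1/2$. In particular, an expected gap of $\epsilon/2$ is enough.

**Parts 1 and 2.** Apply Lemma 3.6 repeatedly with $\rho=R$, halving $\delta$ until the expected gap is at most $\epsilon/2$. For part 1, use the exact correction and start at $\delta=GR$. For part 2, use the sampled correction and start at $\delta=\omega=\max\{1,\min\{\Delta,GR\}\}$. Both $NGR/\sqrt{n\delta}$ and $U(R,\delta)$ grow by a factor of at least $\sqrt2$ per stage, so their sums are dominated by the last stage.

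**Part 3.** If $GR\le1$, the proof of part 2 applies with $\omega=1$. Otherwise we use the following result.

> **Proposition** (Carmon & Hausler, 2022, Proposition 1). Let $F$ be convex and $G$-Lipschitz on a closed convex set $\mathcal W$ of diameter at most $R$, and let $0<r\le R$. Suppose that evaluating $F$ costs $N$. Suppose that for every $\bar w\in\mathcal W$ and $\lambda,\zeta>0$, the function $F+\frac\lambda2\|\cdot-\bar w\|^2$ can be minimized over $\{w\in\mathcal W:\|w-\bar w\|\le r\}$ to expected error $\lambda\zeta^2/2$ at expected cost $\mathcal C_\lambda(\zeta)$. Assume that $\mathcal C_\lambda(\zeta)$ is nonincreasing in $\lambda$ and at most polynomial in $1/\zeta$. Then an $\epsilon$-optimal point can be found with probability at least $1/2$ at expected cost
> $$O\Big((R/r)^{2/3}\Big[J\sum_{j=0}^{J}2^{-j}\,\mathcal C_{\lambda_0}\big(r2^{-j/2}J^{-2}\big)+J^3\big(\mathcal C_{\lambda_0}(r)+N\big)\Big]\Big),$$
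> where $J=O(\log\frac{GR^2}{\epsilon r})$ and $\lambda_0=\tilde\Theta(\epsilon r^{-4/3}R^{-2/3})$.

Take $r=1/(4G)$. By strong convexity, the minimizer $w'$ of the subproblem satisfies

$$
\lambda\|w'-\bar w\|^2\le F(\bar w)-F(w')\le G\|w'-\bar w\|.
$$

We may therefore shrink the radius to $\min\{r,G/\lambda\}$.

On the smaller set, the subproblem is an instance of (1) with scores $s_{ik}+\frac\lambda2\|\cdot-\bar w\|^2$. These scores have gradients of norm at most $2G$, are $(4L+\lambda)$-smooth, and each varies by at most $1$. Apply Lemma 3.6 with the sampled correction, $\omega=1$, and $\delta=1,\frac12,\frac14,\dots$. Strong convexity allows $\rho^2=2\delta/\lambda$. Summing over the stages,

$$
\mathcal C_\lambda(\zeta)=O\Big(\Big[N+\min\Big\{\frac{G^2}{\lambda^2\zeta^2},\sqrt{\frac{NL}{\lambda}}\Big\}\Big]\log^2\Big(2+\frac{1+G^2/\lambda}{\lambda\zeta^2}\Big)\Big).
$$

This cost meets the conditions of the proposition. Part 3 follows because

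$$
(R/r)^{2/3}\frac{G^2}{\lambda_0^2r^2}=\tilde O(\chi),\qquad (R/r)^{2/3}\sqrt{\frac{NL}{\lambda_0}}=\tilde O\Big(\sqrt{\frac{NLR^2}{\epsilon}}\Big).
$$

**Part 4.** An exact sample $k\sim p_i(w)$ can be drawn with $K$ queries. Alternatively, propose $k\sim\mathbb P_i$ and accept with probability $e^{s_{ik}(w)-s_{\max}}$, where $s_{\max}$ is the upper end of the known interval. This takes at most $e^\Delta$ queries in expectation. For uniform $i$, the vector $\nabla s_{ik}(w)$ is then an unbiased subgradient of $F$ with norm at most $G$. Averaged projected SGD reaches expected gap $\epsilon/2$ in $O(\chi)$ steps. ∎

## B Proofs of Results in Section 4

### B.1 A Common Framework

We construct distributions over instances that share the same domain and have uniform $\mathbb P_i$. By fixing the random bits, it suffices to consider a deterministic algorithm with at most $Q$ queries.

There are $m$ **chains**, and chain $c$ consists of the **links** $(c,1),\dots,(c,T)$. Put

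$$
b=\frac1{4T},\qquad a=\frac{R}{\sqrt{2mT}},\qquad d_0=400(Q+1)mT^2.
$$

The variable $w$ has one block $w_{c,j}\in\mathbb R^{d_0}$ for each link, and

$$
\mathcal W=\{w\ge0:\ \|w_{c,j}\|_1\le a\ \text{for all }c,j\}.
$$

Its diameter is at most $R$. Each link has an independent uniform **key** $u_{c,j}\in[d_0]$. Write

$$
z_{c,j}=w_{c,j}[u_{c,j}]/a\in[0,1].
$$

Some point $w^\circ\in\mathcal W$ has $z_{c,j}=1$ for every link.

For any finite nonempty list $y$ of real numbers, define the smoothed maximum

$$
\psi(y)=\max\Big\{\langle\alpha,y\rangle+\frac b2\big(1-\|\alpha\|^2\big):\ \alpha\ge0,\ \sum_j\alpha_j=1\Big\}.
$$

It is convex and $(1/b)$-smooth, and its gradient is the unique maximizer $\alpha$. It satisfies $\max y\le\psi(y)\le\max y+b/2$, and it is the identity on lists of length one.

The optimality conditions give $\alpha_j=(y_j-t)_+/b$ for some $t$, and $\alpha\le1$ forces $t\ge\max y-b$. Hence:

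> **(★)** Arguments that are at least $b$ below the largest one have zero partial derivative. Deleting them changes neither the value of $\psi$ nor the other partial derivatives.

Call a pair $(i,k)$ a **position**. Each link will be carried by certain positions, chosen independently of the keys. A link contributes one argument of $\psi$ to the score at each position that carries it. This argument involves only the keys of that link and of its predecessor.

We compare the true oracle with a **simulated oracle**. Initially all links are closed. On a query at a position, the simulated oracle opens the first closed link of each chain if that position carries it. It then answers with the score in which the arguments of all closed links are deleted. Its answers never involve the key of a closed link. If its answers fit no true instance, we let the algorithm continue arbitrarily within its budget.

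A query or output point is **quiet** if $z_{c,j}\le b$ for every link that is closed when the point is submitted. A chain is **finished** when all its links are open.

**Lemma B.1.** Suppose that the following hold.

- (a) The two oracles agree on every quiet query.
- (b) Except with probability $0.01$ over the choice of carriers, every $w\in\mathcal W$ with $z_{c,T}\le b$ for at least $m/2$ chains satisfies $F(w)-F(w^\circ)>\epsilon$.
- (c) In the simulated run, the expected number of finished chains is at most $m/50$.

Then the algorithm succeeds against the true oracle with probability at most $0.06$.

**Proof.** Consider the simulated run. Fix a link and one of the at most $Q+1$ submitted points. Condition on the carriers and on all other keys. Whether this link is still closed at that time is then determined, and if it is closed, so is the submitted point.

At most $1/b$ coordinates of the link's block exceed $ab$. So the link violates quietness at this point with probability at most $1/(bd_0)$. By a union bound, all submitted points are quiet except with probability $(Q+1)mT/(bd_0)=0.01$. On that event the two runs coincide, by (a) and induction.

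By (c) and Markov's inequality, at least $m/2$ chains are unfinished except with probability $0.04$. A quiet output has $z_{c,T}\le b$ on all these chains. Now apply (b). ∎

### B.2 Hidden Heavy Classes: Parts 1 and 2 of Theorem 4.1

Choose an integer $h$ with $1\le h\le\min\{K,e^{\Delta-1}\}$, and let $g=\lfloor K/h\rfloor$ and $m\le ng$. In each anchor, form $g$ disjoint groups of $h$ classes. Assign the $ng$ groups to the chains as evenly as possible, so that each chain receives at least $ng/(2m)$ groups.

Chain $c$ draws an independent uniform offset $o_c\in[h]$. All its links are carried by the $o_c$-th position of each of its groups. With $\gamma=30\epsilon\le0.6$, the score at such a position is

$$
\log h+\gamma\psi_c,\qquad \psi_c=\psi\Big(\big(1-z_{c,j}-2(j-1)b\big)_{j=1}^T\Big).
$$

All other scores are zero.

**Regularity.** Since $0\le\psi_c\le9/8$, the scores lie in $[0,\Delta]$. Their gradients have norm at most $\gamma/a$, and they are $\gamma/(ba^2)$-smooth. For $T=1$ they are affine. Assumption 3.1 therefore holds if

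$$
mT\le\frac{\chi}{1800},\qquad\text{and either}\quad T=1\quad\text{or}\quad mT^2\le\frac{LR^2}{240\epsilon}.\tag{9}
$$

**Condition (a).** Suppose that $J<T$ links of chain $c$ are open before a quiet query at one of its carriers. Argument $J+1$ is at least $1-b-2Jb$, and every later argument is at most $1-2b-2Jb$. By (★), the later arguments can be deleted. At all other positions no argument is deleted.

**Condition (b).** By (★), every $\psi_c$ vanishes at $w^\circ$. If $z_{c,T}\le b$, then $\psi_c\ge1/2$. Let $\varphi_i$ be the fraction of the groups of anchor $i$ that belong to such chains. Since $K\le2gh$,

$$
f_i(w)-f_i(w^\circ)\ge\log\Big(1+\frac{\varphi_i\,gh\,(e^{\gamma/2}-1)}{K-g+gh}\Big)\ge\log\Big(1+\frac{\gamma\varphi_i}6\Big)\ge\frac{\gamma\varphi_i}7.
$$

Half of the chains own at least a quarter of the groups. Hence $F(w)-F(w^\circ)\ge\gamma/28>\epsilon$.

**Condition (c) for part 1.** Take

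$$
T=1,\qquad h=\lfloor\min\{K,e^{\Delta-1}\}\rfloor,\qquad m=\min\{ng,\lfloor\chi/1800\rfloor\}.
$$

Since $\chi\ge2500$, we have $m\ge1$, and (9) holds.

Condition on the keys and on all offsets other than $o_c$. Until chain $c$ is opened, every query into its groups returns zero, so the queries follow a fixed sequence. The chain is therefore opened within the first $h/100$ queries into its groups with probability at most $1/100$.

At most $100Q/h$ chains receive more queries than that. So (c) holds for $Q\le mh/10^4$. Since $gh\ge K/2$ and $h\ge K_\Delta/(2e)$, we have $mh=\Omega(\min\{N,K_\Delta\chi\})$. Lemma B.1 now proves part 1.

**Condition (c) for part 2.** If $U<1800N$, then $U\le1800\min\{N,\chi\}$ and part 1 suffices. Otherwise take

$$
h=1,\qquad m=N,\qquad T=\lfloor U/(1800N)\rfloor.
$$

These values satisfy (9). Each query opens at most one link, so at most $Q/T$ chains are finished. Thus (c) holds for $Q\le NT/50$, and $NT=\Omega(U)$. ∎

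### B.3 Hidden Links: Part 3 of Theorem 4.1

Let $P_0=P-1\ge32\ell$, and set

$$
T=\Big\lfloor\frac{P_0}{32\ell}\Big\rfloor,\qquad m=\Big\lceil\frac{3n\epsilon}T\Big\rceil,\qquad \gamma=8T\ell\le\frac{P_0}4.
$$

Each link is carried by a single position, drawn uniformly and independently from all $N$ positions. With $z_{c,0}=1$, define

$$
y_{c,j}=z_{c,j-1}-z_{c,j}-2b,\qquad s_{ik}=\gamma\,\psi\big(0,\ (y_{c,j})_{(c,j)\text{ carried by }(i,k)}\big).
$$

**Regularity.** The scores lie in $[0,\gamma]\subseteq[0,\Delta]$. Their gradients have norm at most $\sqrt2\gamma/a$. Since $mT\le P_0+3n\epsilon$, the definition of $P$ gives

$$
\frac{2\gamma^2}{a^2}=\frac{4\gamma^2mT}{R^2}\le\frac{P_0^3+3P_0^2\,n\epsilon}{4R^2}\le G^2.
$$

The linear part of the map $z\mapsto y$ has operator norm at most $2$. So the smoothness constant is at most $4\gamma/(ba^2)=16T\gamma/a^2\le2\gamma^2/a^2\le G^2\le L$.

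**Condition (a).** Consider a link carried by the queried position that is still closed after the query. Its predecessor was closed before the query. At a quiet point this gives $y_{c,j}\le-b$, so by (★) its argument can be deleted.

**Condition (b).** Let $q=\max\{6mT/n,\ell\}$. The number $X$ of links carried by one anchor is binomial with mean $mT/n$. Since $q\ge6\,\mathbb EX$, the Chernoff bound gives $\Pr(X\ge q)\le2^{-q}$. So, except with probability $n2^{-\ell}\le0.01$, every anchor carries at most $q$ links.

All scores vanish at $w^\circ$. At any $w\in\mathcal W$ we have $f_i(w)\ge\max\{0,\max_ks_{ik}(w)-\log K\}$. Bounding a maximum below by an average,

$$
F(w)\ge\frac1{nq}\sum_{c,j}\big(\gamma y_{c,j}-\log K\big)_+.
$$

If $z_{c,T}\le b$, then $\sum_jy_{c,j}=\frac12-z_{c,T}\ge\frac14$. Such a chain contributes at least $\gamma/4-T\log K\ge T\ell$ to the sum. With $m/2$ such chains,

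$$
F(w)\ge\frac{mT\ell}{2nq}=\min\Big\{\frac{\ell}{12},\frac{mT}{2n}\Big\}>\epsilon.
$$

**Condition (c).** Fix a link, and condition on the keys and on the positions of all other links. Until this link is opened, the simulated answers do not depend on its position.

Count queries from the moment its predecessor is opened, or from the start if it is a first link. These queries follow a fixed sequence until one of them hits the link's position. So the link is opened within $t$ such queries with probability at most $t/N$.

If a chain is finished within $Q$ queries, then at least $T/2$ of its links took at most $2Q/T$ queries each. The expected number of such links in the chain is at most $2Q/N$. By Markov's inequality, the chain is finished with probability at most $4Q/(NT)$. Thus (c) holds for $Q\le NT/200$, and $NT=\Omega(NP/\ell)$. ∎

### B.4 Proofs of Theorem 4.2 and Corollary 4.3

**Proof of Theorem 4.2.** The upper bound is the minimum of the four bounds in Theorem 3.7.

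For the lower bound, note that $\mathsf Q^\star\le\min\{K_\Delta\chi,NP\}+U$. Theorem 4.1(2) gives $U=O(\mathsf Q)$. If $P\ge1+32\ell$, Theorem 4.1(3) gives $NP=O(\ell\,\mathsf Q)$. Otherwise, by Theorem 4.1(1),

$$
\min\{K_\Delta\chi,NP\}\le33\ell\min\{K_\Delta\chi,N\}=O(\ell\,\mathsf Q).\qquad∎
$$

**Proof of Corollary 4.3.** For the upper bound, multiply the scores by $t=2\log(2K)/\epsilon$ and take uniform $\mathbb P_i$. The resulting objective (1) lies between $tF_{\max}-\log K$ and $tF_{\max}$. A $\frac1{50}$-optimal point for it is therefore $\epsilon$-optimal for $F_{\max}$. Apply Theorem 3.7 with $\Delta=L=\infty$. The rescaling multiplies $\chi$ by $O(\log^22K)$.

For the lower bound, rescale so that $\epsilon=1/50$. Only condition (b) involves the objective, and it still holds for $F_{\max}$:

- In Appendix B.2, $\max_ks_{ik}(w)-\max_ks_{ik}(w^\circ)\ge\gamma\varphi_i/2$.
- In Appendix B.3, $F_{\max}\ge F$, and both vanish at $w^\circ$.

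For constant $\epsilon$ and $\Delta=L=\infty$, the quantity $\mathsf Q^\star$ has order

$$
\min\Big\{K\chi,\ \ \chi+nK\big(1+\min\{\chi^{1/3},\sqrt{\chi/n}\}\big)\Big\}.
$$

This has order $\chi+K\min\{n\chi^{1/3},\sqrt{n\chi}\}$ when $n\le\chi$, and order $K\chi$ when $n\ge\chi$. ∎
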